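# How well can a smallest delay automaton be approximated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a smallest delay automaton (DA) consistent with a timed sample is NP-hard. The known proof makes all delays equal, whereas measured delays rarely coincide. We determine the best polynomial-time approximation ratio as a function of how often delays are tied and how long the strings are. For a fixed alphabet, and assuming P ≠ NP, we find the exact exponent of this ratio for three notions of size. For the DAs learned by timed state merging, on samples of size $N$ without ties and with strings of length at most a fixed $L\ge2$, the ratio $O(N^{(L-2)/(2L-2)})$ is achievable and no smaller exponent is. When each delay may occur $N^\theta$ times, the exponent stays constant up to $\theta=1/4$, and for $L\geq 3$ it then rises in two linear pieces. All lower bounds hold with a single event symbol.

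## 1. Introduction

The behavior of a reactive system often depends on the time between its events. A delay automaton captures this by attaching an interval of allowed delays to each transition of a finite automaton. Verwer, de Weerdt and Witteveen (2006) proved that identifying a DA with a given number of states is NP-complete, and adapted state merging to this problem.

Their proof takes an untimed sample and sets every delay to 1. Their algorithm is designed for the opposite situation, in which delays hardly ever repeat and the prefix tree is little more than a list of strings. This leaves a gap between the samples known to be hard and the samples one expects to see. We therefore ask: *given how often its delays repeat and how long its strings are, how close to a smallest consistent DA can we get in polynomial time?*

Let $N$ be the total length of the sample. Suppose that its strings have length at most $L$, and that no event occurs with the same delay more than $N^\theta$ times. We consider three objectives:

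- the number of states;
- the number of states of a *restricted* DA, the type learned by timed state merging;
- the number of transitions.

For a fixed alphabet and fixed $L\ge2$ and $\theta$, we achieve the ratio $O(N^\rho)$ for the following exponents $\rho$. Unless P = NP, none of them can be lowered.

| | states | states, restricted DA | transitions |
|---|---|---|---|
| $0\le\theta\le\frac14$ | $2\theta$ | $\frac12\cdot\frac{L-2}{L-1}$ | $\frac{L-1}{L}$ |
| $\frac14\le\theta\le\frac13$ | $2\theta$ | $2\theta\cdot\frac{L-2}{L-1}$ | $\frac{L-1}{L}$ |
| $\frac13\le\theta\le1$ | $\frac{1+\theta}2$ | $\frac{1+\theta}2\cdot\frac{L-2}{L-1}$ | $\frac{L-1}{L}$ |

For strings of unbounded length, the fractions involving $L$ are replaced by 1. Thus removing ties makes the first problem easy, halves the exponent of the second, and does not affect the third.

Section 2 defines the problems and recalls earlier results. Section 3 proves the lower bounds. It also shows that, unless NP ⊆ BPP, the bound for restricted DAs without ties survives random noise on all delays. Section 4 gives the matching algorithms, and Section 5 discusses related work and open problems.

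## 2. Background on Delay Automata and Approximation

### 2.1. Delay automata

Fix a finite alphabet $\Sigma$. A *letter* is a pair $(a,x)$ of a symbol $a\in\Sigma$ and a delay $x>0$, the time since the previous event. A *timed string* is a finite sequence of letters. We write $[m]$ for $\{1,\dots,m\}$.

**Definition 2.1** A *delay automaton* is a tuple $\langle Q,\Sigma,T,q_0,F\rangle$ with a finite set of states $Q$, a start state $q_0$, final states $F\subseteq Q$, and a finite set $T$ of transitions $\langle q,q',a,\phi\rangle$. The *guard* $\phi$ is an interval, possibly a single point. Transitions with the same source $q$ and symbol $a$ have disjoint guards. The DA is *restricted* if it has at most one transition for each triple $(q,q',a)$.

In state $q$, the letter $(a,x)$ activates the transition with source $q$ and symbol $a$ whose guard contains $x$. If there is none, the DA *blocks*. A string is accepted if it leads from $q_0$ to a final state. The automata we construct never block on a sample string, so our results also hold if blocking on the sample is forbidden.

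The merging algorithm of Verwer et al. (2006) produces restricted DAs, because it fuses parallel transitions into one. A DA obtained by adding guards to a nondeterministic automaton, as in their delay guard learning problem, is restricted too.

### 2.2. Three identification problems

**Definition 2.2** A *sample* is a finite set of nonempty timed strings with rational delays, each labeled either positive or negative, at least one of them positive. Its *size* $N$ is the sum of the lengths of its strings. Its *multiplicity* $\tau$ is the largest number of positions, over all strings together, that hold the same letter. It is *tie-free* if $\tau=1$.

A DA is *consistent* with a sample if it accepts the positive strings and none of the negative ones.

**Definition 2.3** Given a sample, the problem STATES asks for a consistent DA with fewest states. RESTRICTED asks for a consistent restricted DA with fewest states. TRANSITIONS asks for a consistent DA with fewest transitions. Their optima are $\mathrm{opt}_s$, $\mathrm{opt}_r$ and $\mathrm{opt}_t$.

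**Definition 2.4** Let $L\in\{2,3,\dots\}\cup\{\infty\}$ and let $\theta\in[0,1]$ be rational. An *$(L,\theta)$-sample* has strings of length at most $L$ and multiplicity $\tau\le N^\theta$. With $h=\min\{2\theta,(1+\theta)/2\}$ and $1/\infty=0$, the *exponents* of the three problems are

$$\rho_s=h,\qquad \rho_r=\Big(1-\frac1{L-1}\Big)\max\Big\{\frac12,\,h\Big\},\qquad \rho_t=1-\frac1L .$$

These are the entries of the table above. Hidden constants may depend on $\Sigma$, $L$ and $\theta$, and on the parameters $\varepsilon$ and $\delta$ introduced below.

### 2.3. Earlier lower bounds

Finding a smallest consistent deterministic finite automaton (DFA) is NP-hard (Gold, 1978). It remains so if the output may have polynomially more states than the optimum (Pitt & Warmuth, 1993), or $N^{1-\varepsilon}$ times as many (Chalermsook et al., 2014). Setting all delays to 1 transfers these results to DAs, which settles the case $L=\infty$, $\theta=1$. The resulting samples have growing length and very high multiplicity.

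We use two results on the chromatic number $\chi(G)$ of a graph $G$ with $m$ vertices.

**Fact A** (Feige & Kilian, 1998; Zuckerman, 2007). For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $\chi(G)\le m^\eta$ from $\chi(G)\ge m^{1-\eta}$.

**Fact B** (Lovász, 1975). There is a probability distribution on the vertices under which every independent set has mass at most $(1+\ln m)/\chi(G)$.

Fact B is the usual comparison with the fractional chromatic number, in its dual form.

## 3. The Complexity of Approximating a DA

**Theorem 1** *Fix $L$ and $\theta$ as in Definition 2.4. Let $\rho$ be the exponent of one of the three problems, and let $0<\varepsilon<\rho$. Unless P = NP, no polynomial-time algorithm approximates that problem within $O(N^{\rho-\varepsilon})$ on $(L,\theta)$-samples, even if $|\Sigma|=1$.*

In the proof, the first $L-1$ delays of a string name a vertex of a graph, and the last delay asks a question about that vertex. Adjacent vertices give opposite answers to some question, so they should lead to different states. All of this information lies in the integer parts of the delays.

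The difficulty lies in the fractional parts. They must keep ties rare, but they also give a DA new ways to tell strings apart. We have to limit what it gains from them while keeping the sample small.

Throughout this section $L$ is finite and $\lambda=L-1$. There is only one symbol, so we write a timed string as its tuple of delays.

### 3.1. From graphs to timed strings

A *pattern* of width $C$ is a word in $\{0,1,*\}^C$. Two patterns *conflict* if at some position one has 0 and the other has 1. For a family $P$ of patterns, $\chi(P)$ is the chromatic number of its conflict graph. The following lemma is a standard graph product argument, arranged so that a good coloring can be computed one delay at a time.

**Lemma 2** *Fix a rational $\delta\in(0,1/2)$. Consider families $P=(p_v)_{v\in V}$, where $V=[b]^\lambda$, consisting of $n=b^\lambda$ patterns of width $C\le b^\delta$ that all begin with $01$. It is NP-hard to distinguish the following cases.*

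- *YES: there is a map $\gamma:[b]\to[K]$ with $K\le b^\delta$ such that $p_u$ and $p_v$ do not conflict whenever $\gamma(u_j)=\gamma(v_j)$ for all $j\in[\lambda]$.*
- *NO: $\chi(P)\ge n^{1-\delta}$.*

**Proof** Take a graph $G$ on $[m]$ from Fact A with $\eta=\delta/2$. We may assume that $m$ is larger than any given constant. For a vertex $x$, let $\pi_x$ be the pattern of width $m$ with 1 at $x$, 0 at the neighbors of $x$, and $*$ elsewhere. Then $\pi_x$ and $\pi_y$ conflict exactly when $x$ and $y$ are adjacent.

Put $s=\lceil2/\delta\rceil$, $b=m^s$ and $t=\lambda s$. Identify $[b]$ with $[m]^s$, and hence $V$ with $[m]^t$. For $v=(x_1,\dots,x_t)$ let $p_v=01\,\pi_{x_1}\cdots\pi_{x_t}$. The width is $2+tm\le m^2\le b^\delta$.

If $\chi(G)\le m^\eta$, apply an optimal coloring to each of the $s$ coordinates of an element of $[b]$. This gives the map $\gamma$.

If $\chi(G)\ge m^{1-\eta}$, let $\mu$ be the distribution of Fact B. Every independent set has mass at most $m^{-(1-\delta)}$. A conflict-free subset of $V$ projects to an independent set in each coordinate, so its mass under $\mu^t$ is at most $n^{-(1-\delta)}$. Hence at least $n^{1-\delta}$ such subsets are needed to cover $V$. □

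For $v\in V$ and a position $c$ with $p_v(c)\ne *$, the *ideal string* $(v_1,\dots,v_\lambda,c)$ is positive if $p_v(c)=1$ and negative otherwise. Every $v$ has a negative ideal string, with $c=1$, and a positive one, with $c=2$.

A sample is a *perturbation* of $P$ if rounding down the delays of any of its strings gives an ideal string with the same label. In the YES case, the fractional parts can simply be ignored.

**Lemma 3** *Let $(p_v)_{v\in V}$ be a family of any width $C$ that has a map $\gamma$ as in the YES case. Every perturbation of it satisfies $\mathrm{opt}_s=O(n^\delta)$ and $\mathrm{opt}_r,\mathrm{opt}_t=O(\max\{b,C\}\,n^\delta)$.*

**Proof** As states, take the words over $[K]$ of length at most $\lambda$, together with two states *accept* and *reject*. The empty word is the start state, and only *accept* is final.

From a word $g$ shorter than $\lambda$, a delay in $[i,i+1)$ with $i\in[b]$ leads to $g\gamma(i)$. From a word $g$ of length $\lambda$, a delay in $[c,c+1)$ with $c\in[C]$ leads to *accept* if $p_v(c)=1$ for some $v$ with $\gamma(v_1)\cdots\gamma(v_\lambda)=g$. Otherwise it leads to *reject*.

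Patterns with the same word $g$ do not conflict, so this DA is consistent. It has $O(K^\lambda)=O(n^\delta)$ states, each with at most $\max\{b,C\}$ outgoing transitions. To make it restricted, let each state also record the integer part of the last delay read. □

### 3.2. Samples with ties

With ties available, we can give any two conflicting patterns a common last delay. Sharing each last delay between just two groups of patterns keeps the multiplicity low.

**Lemma 4** *Let $\theta>0$, and let $P$ be as in Lemma 2 with $n$ sufficiently large. In polynomial time we can construct a perturbation of $P$ with $N=O(n^{1/h+2\delta/\theta})$, $\tau\le N^\theta$ and $\mathrm{opt}_s\ge\chi(P)$.*

**Proof** Put $\beta=1-\theta/h$. This equals $1/2$ for $\theta\le1/3$ and $(1-\theta)/(1+\theta)$ for $\theta\ge1/3$. In both cases

$$0\le\beta\le1-\beta\qquad\text{and}\qquad 1+\beta\le1/h .$$

Split $V$ into $\lceil n^\beta\rceil$ groups of size at most $\lceil n^{1-\beta}\rceil$. Choose pairwise distinct numbers in $(0,1)$: a number $e(v,j)$ for each $v\in V$ and $j\in[\lambda]$, and a number $f(\{i,i'\})$ for each set of one or two groups. For each $v$, say in group $i$, each $c$ with $p_v(c)\neq*$, and each group $i'$, include the string

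$$\big(v_1+e(v,1),\ \dots,\ v_\lambda+e(v,\lambda),\ c+f(\{i,i'\})\big)$$

with label $p_v(c)$.

A delay in one of the first $\lambda$ positions occurs at most $C\lceil n^\beta\rceil$ times. A last delay occurs at most $2\lceil n^{1-\beta}\rceil$ times. Thus $\tau=O(n^{1-\beta+\delta})=O(n^{\theta/h+\delta})$, and the size so far is $O(n^{1+\beta+\delta})=O(n^{1/h+\delta})$.

Now add copies of one ideal string, each with unused fractional parts, until $N\ge n^{1/h+2\delta/\theta}$. This leaves $\tau$ unchanged and gives $N^\theta\ge n^{\theta/h+2\delta}\ge\tau$.

Consider a consistent DA. The strings defined for $v$ share their first $\lambda$ delays, and one of them is positive. So these delays lead to some state $q_v$. Suppose that $p_u$ and $p_v$ conflict at $c$, and that $u$ and $v$ lie in groups $i$ and $i'$. Then the delay $c+f(\{i,i'\})$ is accepted from exactly one of $q_u$ and $q_v$. Hence $v\mapsto q_v$ is a proper coloring of the conflict graph. □

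### 3.3. Samples without ties

Without ties, no two strings have to reach the same state. We therefore repeat the ideal strings in $R$ rounds, and give each round its own range of fractional parts. A DA with few guards cannot make much use of these ranges in every round.

List the quadruples $(r,v,c,j)\in[R]\times V\times[C]\times[L]$ in lexicographic order, and assign them strictly increasing numbers $e(r,v,c,j)\in(0,1)$. For $p_v(c)\ne*$, include the string

$$w(r,v,c)=\big(v_1+e(r,v,c,1),\ \dots,\ v_\lambda+e(r,v,c,\lambda),\ s_r+c+e(r,v,c,L)\big)$$

with label $p_v(c)$. We use two choices of the integers $s_r$.

- In the *plain* sample, $s_r=0$. This sample is a perturbation of $P$.
- In the *shifted* sample, $s_r=(r-1)C$. This sample is a perturbation of the family obtained by writing each pattern $R$ times in a row. That family has width $RC$ and the same conflicts as $P$.

Both samples are tie-free and have size $N\le LRnC$.

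**Lemma 5** *Every DA consistent with the plain sample satisfies $\chi(P)\le|Q|+4|T|/R$. Every DA consistent with the shifted sample satisfies $\chi(P)\le6|T|/R$.*

**Proof** Let $J_{r,v}$ be the smallest closed interval containing all numbers $e(r,v,\cdot,\cdot)$, and let $J_r$ be the smallest one containing all numbers $e(r,\cdot,\cdot,\cdot)$. The intervals $J_{r,v}$ are pairwise disjoint, and so are the intervals $J_r$.

A *cut* is a pair $(q,y)$ such that $y$ is a finite endpoint of the guard of a transition leaving $q$. There are at most $2|T|$ cuts. Let $z_r$ count the cuts for which the fractional part of $y$ lies in $J_r$. Then $\sum_r z_r\le2|T|$.

Fix $r$. Call $v$ *broken* if $J_{r,v}$ contains the fractional part of a cut. At most $z_r$ elements are broken, and we give each a color of its own.

If $v$ is not broken, none of the intervals $v_j+J_{r,v}$ contains an endpoint of a guard. Thus all strings $w(r,v,\cdot)$ activate the same transitions in their first $\lambda$ steps. They do not block there, because one of them is positive. Call the state they reach $q_v$, and let $M_r$ be the number of distinct states obtained in this way.

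For each such state $q$, delete from $J_r$ the fractional parts of the cuts at $q$. What remains of $J_r$ is a union of intervals, which we call the *segments* of $q$. The $M_r$ states have at most $M_r+z_r$ segments in total. Color an unbroken $v$ by the pair consisting of $q_v$ and the segment of $q_v$ that contains $J_{r,v}$.

Suppose that $u$ and $v$ both get the color $(q,J)$, and that $p_u(c),p_v(c)\ne*$. The last delays of $w(r,u,c)$ and $w(r,v,c)$ both lie in $s_r+c+J$. This interval contains no endpoint of a guard at $q$, so the DA classifies the two strings alike. Hence $p_u(c)=p_v(c)$. The coloring is therefore proper, and

$$\chi(P)\le M_r+2z_r\qquad\text{for every } r\in[R].\tag{1}$$

For the plain sample, use $M_r\le|Q|$ and average (1) over $r$.

For the shifted sample, note that $q_v$ rejects the last delay of $w(r,v,1)$ and accepts that of $w(r,v,2)$. So $q_v$ has a cut in the open interval $(s_r+1,s_r+3)$. These intervals are disjoint for different $r$, since $C\ge2$. It follows that $\sum_rM_r\le2|T|$, and summing (1) gives $R\chi(P)\le6|T|$. □

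A restricted DA over one symbol has $|T|\le|Q|^2$. For the plain sample with $R=n$, Lemma 5 thus gives $\chi(P)\le5|Q|$ whenever $|Q|\le n$. If $|Q|>n$, this inequality holds trivially. So this sample has

$$\mathrm{opt}_r\ge\chi(P)/5.\tag{2}$$

### 3.4. The approximation gaps

**Proof of Theorem 1** It suffices to treat finite $L$, because the exponents for $L=\infty$ are the limits of those for finite $L$. Start from Lemma 2, and recall that $b=n^{1/\lambda}$ and $C\le\min\{b,n^\delta\}$. Choose the sample as follows.

| problem | sample | $N$ | optimum if YES | optimum if NO |
|---|---|---|---|---|
| STATES | Lemma 4 | $O(n^{1/h+2\delta/\theta})$ | $O(n^\delta)$ | $\ge n^{1-\delta}$ |
| RESTRICTED, $h>\frac12$ | Lemma 4 | $O(n^{1/h+2\delta/\theta})$ | $O(n^{1/\lambda+\delta})$ | $\ge n^{1-\delta}$ |
| RESTRICTED, $h\le\frac12$ | plain, $R=n$ | $O(n^{2+\delta})$ | $O(n^{1/\lambda+\delta})$ | $\ge n^{1-\delta}/5$ |
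| TRANSITIONS | shifted, $R=b$ | $O(n^{L/\lambda+\delta})$ | $O(n^{1/\lambda+2\delta})$ | $\ge n^{L/\lambda-\delta}/6$ |

In the first row $\theta>0$, because $\rho>0$. The samples in the last two rows are tie-free, so they are $(L,\theta)$-samples for every $\theta$.

The YES bounds come from Lemma 3, with width $bC$ in the last row. The NO bounds come from Lemma 4, from Lemma 4 and $\mathrm{opt}_r\ge\mathrm{opt}_s$, from (2), and from Lemma 5, in that order.

As $\delta\to0$, the ratio between the NO and YES bounds is at least a power of $N$ whose exponent tends to

$$h,\qquad h\Big(1-\frac1\lambda\Big),\qquad \frac12\Big(1-\frac1\lambda\Big),\qquad \frac\lambda L,$$

respectively. In each row this is $\rho$. Fix $\delta$ so that the exponent exceeds $\rho-\varepsilon/2$. On large YES instances, an algorithm with ratio $O(N^{\rho-\varepsilon})$ then returns a DA smaller than the NO bound, and so it distinguishes the two cases. □

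Comparing the last two columns of the last two rows gives a bound in terms of the optimum alone. Lemma 9 will show that it is tight.

**Corollary 6** *Fix a finite $L$ and $\varepsilon>0$, and assume P ≠ NP. Consider tie-free samples over one symbol with strings of length $L$. For $L\ge3$, no polynomial-time algorithm always finds a consistent restricted DA with $O(\mathrm{opt}_r^{\,L-1-\varepsilon})$ states. For $L\ge2$, none always finds a consistent DA with $O(\mathrm{opt}_t^{\,L-\varepsilon})$ transitions.*

### 3.5. Random delays

The fractional parts in Section 3.3 were arranged with care. For restricted DAs, random ones are just as hard.

Take a list of labeled strings with positive integer delays and total length $N$, in which a string may be repeated with the same label. Let $U$ be the least power of two with $U\ge N^3$. A *noisy copy* of the list adds to every delay an independent, uniformly chosen element of $\{0,1/U,\dots,(U-1)/U\}$. It is tie-free with probability at least $1-1/N$.

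**Theorem 7** *Fix a finite $L\ge3$, let $\rho=(L-2)/(2L-2)$, and let $0<\varepsilon<\rho$. Suppose that, for every list of strings of length $L$ over one symbol, a polynomial-time algorithm given a noisy copy finds a consistent restricted DA with $O(N^{\rho-\varepsilon}\,\mathrm{opt}_r)$ states, with probability at least $2/3$. Then NP ⊆ BPP.*

**Proof** Take $P$ from Lemma 2 and write $\chi=\chi(P)$. List every ideal string $R=\lceil n^{1+\delta}\rceil$ times, so that $N=O(n^{2+2\delta})$. Every noisy copy is a perturbation of $P$. In the YES case, Lemma 3 shows that with probability at least $2/3$ the algorithm returns a consistent DA with

$$O\big(n^{1/\lambda+\delta+(2+2\delta)(\rho-\varepsilon)}\big)$$

states. For small $\delta$ and large $n$, this is less than $n^{1-\delta}/2$. It remains to show that, in the NO case, with probability $1-o(1)$ no restricted DA with at most $\chi/2$ states is consistent.

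Fix such a DA. Let $\mathrm{err}(v,c)$ be the probability that it misclassifies a noisy version of the ideal string $(v_1,\dots,v_\lambda,c)$. Call $v$ *good* if $\sum_c\mathrm{err}(v,c)<1/2$, where $c$ ranges over the positions with $p_v(c)\neq*$.

The noise on the first $\lambda$ delays has the same distribution for every $c$. So for a good $v$ we can fix this noise in such a way that the conditional error probabilities still sum to less than $1/2$. The DA does not block on the resulting prefix, since the positive string would then have error probability 1. Let $q_v$ be the state reached.

From $q_v$, a noisy version of the delay $c$ is classified as $p_v(c)$ with probability greater than $1/2$, whenever $p_v(c)\ne*$. Hence good elements with conflicting patterns have different states $q_v$. Giving all other elements colors of their own yields a proper coloring, so at least $\chi/2$ elements are not good. The DA is therefore consistent with probability

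$$\prod_{v,c}\big(1-\mathrm{err}(v,c)\big)^R\le e^{-R\chi/4}.$$

The delays range over a fixed set of at most $bU$ values, and a guard meets this set in one of at most $(bU)^2+1$ ways. So restricted DAs with at most $\chi/2$ states have $\exp(O(\chi^2\log n))$ different behaviors on these values. Since $R\ge n^\delta\chi$, a union bound completes the proof. □

## 4. DA Approximation Algorithms

The reductions were limited by two things: a short string can name only a few vertices, and a rare letter can create only a few conflicts. Each of these limits leads to an algorithm.

**Theorem 8** *Fix $\Sigma$, $L$ and $\theta$. On $(L,\theta)$-samples, each of the three problems can be approximated in polynomial time within $O(N^\rho)$, where $\rho$ is its exponent.*

For a set $X$ of labeled strings, a symbol $a$ and an interval $I$, let $X_{a,I}$ be the set of strings $w$ such that $(a,x)w\in X$ for some $x\in I$, with labels inherited. Such a set may contain the empty string, and it may contain a string with both labels.

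### 4.1. Short strings

The unfolding of a small DA is a tree with small degrees. We can find such a tree greedily.

**Lemma 9** *Fix a finite $L\ge2$. Given a sample $S$ with strings of length at most $L$, we can find in polynomial time a consistent restricted DA with $O(\mathrm{opt}_r^{\,L-1})$ states and $O(\mathrm{opt}_t^{\,L})$ transitions.*

**Proof** Fix an integer $B\ge1$. Call a set $X$ of labeled strings of length at most $j$ *$j$-simple* if the following hold.

- The empty string does not occur in $X$ with both labels.
- If $j>0$, then for each symbol $a$ the positive reals can be partitioned into at most $B$ intervals $I$ such that every $X_{a,I}$ is $(j-1)$-simple.

By induction, every subset of a $j$-simple set is $j$-simple. So a partition with fewest intervals, if any partition exists, can be found greedily. Scan the first delays in increasing order, and extend each interval for as long as $X_{a,I}$ stays $(j-1)$-simple. This makes $O(N)$ recursive tests, so the total time is $N^{O(L)}$.

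Let $B$ be the least value for which $S$ is $L$-simple. Clearly $B\le N$. Suppose that a consistent DA has at most $k$ transitions for each state and symbol. Fill the gaps between its guards with transitions to a non-final sink, which gives at most $2k+1$ intervals for each state and symbol. By induction on $j$, any set of strings of length at most $j$ that this DA classifies correctly from some state is $j$-simple with parameter $2k+1$. Hence

$$B\le2\min\{\mathrm{opt}_r,\mathrm{opt}_t\}+1 .$$

The recursive partitions form a tree-shaped DA of depth $L$. Make a node final if its set contains the empty string with a positive label. This DA is consistent, and it has $O(B^L)$ transitions and $O(B^{L-1})$ nodes of depth less than $L$.

Give a leaf *rank* $i$ if its incoming guard is the $i$-th interval of its partition. Merge all leaves that agree in rank and in being final. At most $2B$ leaves remain, and the DA is still consistent and restricted. □

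### 4.2. Few ties

Suppose that a tie-free sample has $m$ strings, all of length two. The first delay can divide them into $\sqrt m$ groups, and the second can tell apart the $\sqrt m$ strings within a group. So $O(\sqrt m)$ states suffice, whatever the labels are. We extend this observation to all lengths and multiplicities by coloring the nodes of a tree and merging nodes of equal color. Put

$$D=\min\{\tau,\sqrt{N/\tau}\},\qquad H=D\tau=\min\{\tau^2,\sqrt{N\tau}\}.$$

Since $\tau\le N$, we have $D\ge1$ and $H\ge\tau$.

**Lemma 10** *Given any sample $S$, we can find in polynomial time (a) a consistent DA with $O(H)$ states, and (b) a consistent restricted DA with $O(\mathrm{opt}_r+\sqrt N+H)$ states.*

**Proof** (a) Build the prefix tree of $S$, with single points as guards. A node is final if a positive string ends there. The tree has at most $N$ edges, and each letter labels at most $\tau$ of them. A node other than the root has at most $\tau$ children, because all strings through it contain the letter on its incoming edge.

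Call a node *heavy* if it has more than $D$ children. At most $H$ nodes other than the root are heavy: there are none if $D=\tau$, and otherwise there are at most $N/D=H$. Say that two nodes *clash* if they have outgoing edges with the same letter. A node that is not heavy clashes with at most $D(\tau-1)<H$ others.

Give the root and each heavy node a private color. Color the remaining nodes greedily so that clashing nodes differ, using one palette of $\lceil H\rceil$ colors for final nodes and another for non-final nodes. Merging nodes of equal color preserves determinism and consistency.

(b) We also need different edges to join different ordered pairs of colors. The root may have too many children for this, so we first group them. Algorithm 1 gives the procedure. In it, the *load* of a color is the total number of children of the nodes that currently have this color.

> **Algorithm 1** Merging by coloring
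>
> **Require:** A sample $S$.
> **Ensure:** A restricted DA consistent with $S$.
>
> 1. For each symbol $a$, greedily partition the positive reals into as few intervals $I$ as possible such that no $S_{a,I}$ contains a string with both labels.
> 2. Scan each interval from left to right. End the current piece as soon as it contains the first letters of at least $\sqrt N$ strings. Discard pieces that contain none.
> 3. Build a tree whose root has an edge with symbol $a$ and guard $I$ for each piece $I$. Below this edge, place the prefix tree of $S_{a,I}$.
> 4. Give private colors to the root, its children, and all heavy nodes.
> 5. Take two palettes of $\lceil2H+2\sqrt N\rceil$ colors, for final and for non-final nodes. In breadth-first order, give each remaining node $u$ a color from its palette that
>    - (i) is not the color of a node clashing with $u$,
>    - (ii) has load at most $\sqrt N$, and
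>    - (iii) has not been given to a child of any node with the same color as the parent of $u$.
> 6. Merge nodes of equal color.

The guards at the start state of an optimal restricted DA, together with the gaps between them, form a valid partition in step 1. The greedy partition is optimal, as in Lemma 9, so it has at most $2\,\mathrm{opt}_r+1$ intervals per symbol. Step 2 adds at most $\sqrt N$ pieces, and every piece contains the first letters of at most $\sqrt N+\tau$ strings.

The tree of step 3 is consistent and has at most $N$ edges. Its nodes of depth one have at most $\sqrt N+\tau$ children. For deeper nodes, the bounds from (a) on children, heavy nodes and clashes hold unchanged, where only clashes between non-root nodes are counted. Thus step 4 uses $O(\mathrm{opt}_r+\sqrt N+H)$ colors.

Every color other than that of the root has load at most $\sqrt N+\tau$ at all times. For private colors this follows from the degree bounds, and for palette colors it follows from (ii).

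Consider a node $u$ in step 5. Rule (i) excludes fewer than $H$ colors. Rule (ii) excludes fewer than $\sqrt N$, because the loads sum to at most $N$. Rule (iii) excludes at most $\sqrt N+\tau$, because the parent of $u$ is not the root. Since $\tau\le H$, a color is always available.

By (i) and the separate palettes, step 6 gives a deterministic and consistent DA. Suppose that two different edges joined the same ordered pair of colors. Their lower endpoints would be distinct nodes with the same palette color, and the one colored later would violate (iii). Hence the DA is restricted. □

**Proof of Theorem 8** On $(L,\theta)$-samples we have $H\le N^h$, so Lemma 10(a) handles STATES.

For RESTRICTED, put $g=\max\{1/2,h\}$ and $k=\mathrm{opt}_r$. Lemma 10(b) gives ratio $O(1+N^g/k)$, which suffices for $L=\infty$. For finite $L$, Lemma 9 gives ratio $O(k^{L-2})$, and we return the smaller of the two automata. The ratio from Lemma 9 is $O(N^{\rho_r})$ when $k\le N^{g/(L-1)}$, and the ratio from Lemma 10 is $O(N^{\rho_r})$ otherwise.

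For TRANSITIONS, put $k=\mathrm{opt}_t$. The prefix tree has at most $N$ transitions, which suffices for $L=\infty$. For finite $L$, the better of the prefix tree and the DA of Lemma 9 has ratio $O(\min\{N/k,\,k^{L-1}\})=O(N^{1-1/L})$. □

## 5. Discussion and Open Problems

Assuming P ≠ NP, Theorems 1 and 8 determine the exponent of the best approximation ratio for all three problems. They also bound the worst-case performance of every polynomial-time variant of timed state merging, whatever evidence measure or search strategy it uses. On tie-free samples with strings of length three, no such variant can guarantee $O(\mathrm{opt}_r^{\,2-\varepsilon})$ states, while the greedy tree of Lemma 9 has $O(\mathrm{opt}_r^{\,2})$.

Verwer et al. (2006) asked how their algorithm compares with translating the sample into an untimed one and learning a DFA. Our results give an answer for one translation, which treats every letter $(a,x)$ as a separate symbol. Finding a smallest partial DFA is then exactly STATES, and neither approach is uniformly easier than the other. Without ties, STATES has a constant-factor approximation, while RESTRICTED has none from length three onwards. With arbitrary ties and length two, RESTRICTED has a constant-factor approximation, while STATES is hard to approximate within $N^{1-\varepsilon}$. We have not analyzed translations that replace delays by sequences of clock ticks.

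The later RTI algorithm (Verwer et al., 2012) identifies these automata in the limit from polynomial time and data. That guarantee concerns sufficiently informative samples, whereas ours concern all samples of a given shape. The closest lower bound is that of Chalermsook et al. (2014), described in Section 2.3. Shimozono et al. (1998) proved inapproximability for acyclic DFAs, and Dumitru et al. (2026) studied prefix-closed samples. We know of no earlier approximation bounds that depend on the multiplicity of delays.

Several of our tools are borrowed. Encoding vertices as prefixes that a suffix distinguishes is a standard way to reduce from coloring; Zhang (2020) does so with strings of length two over an unbounded alphabet. Graph products were used for consistency problems by Alekhnovich et al. (2008) and Chalermsook et al. (2014), and the bound for STATES at $\theta=1$ follows readily from these ideas. Rule (iii) of Algorithm 1 is a directed version of harmonious coloring (Hopcroft & Krishnamoorthy, 1983). The union bound in Theorem 7 is the Occam argument of Blumer et al. (1987). What we add is the control of ties in Lemmas 4 and 5, the resulting exponents, and the algorithms that match them.

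Two questions remain. Lemma 10 gives $O(\tau^2)$ states for every $\tau$, but we show the exponent 2 to be optimal only when $\tau$ is a power of $N$. Is it optimal for large constant $\tau$? Also, our samples are labeled adversarially, even in Theorem 7. It would be useful to know the exponents when the strings are generated by a probabilistic DA.

## References

Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A. R., & Pitassi, T. (2008). The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, *74*, 16–34.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, *24*, 377–380.

Chalermsook, P., Laekhanukit, B., & Nanongkai, D. (2014). Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. *FOCS* (pp. 444–453).

Dumitru, R. C., Yoshinaka, R., & Shinohara, A. (2026). Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621.

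Feige, U., & Kilian, J. (1998). Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, *57*, 187–199.

Gold, E. M. (1978). Complexity of automaton identification from given data. *Information and Control*, *37*, 302–320.

Hopcroft, J. E., & Krishnamoorthy, M. S. (1983). On the harmonious coloring of graphs. *SIAM Journal on Algebraic and Discrete Methods*, *4*, 306–311.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, *13*, 383–390.

Pitt, L., & Warmuth, M. K. (1993). The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, *40*, 95–142.

Shimozono, S., Hirata, K., & Shinohara, A. (1998). On the hardness of approximating the minimum consistent acyclic DFA and decision diagram. *Information Processing Letters*, *66*, 165–170.

Verwer, S., de Weerdt, M., & Witteveen, C. (2006). Identifying an automaton model for timed data. *Proceedings of Benelearn*.

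Verwer, S., de Weerdt, M., & Witteveen, C. (2012). Efficiently identifying deterministic real-time automata from labeled data. *Machine Learning*, *86*, 295–333.

Zhang, C. (2020). Minimal consistent DFA from sample strings. *Acta Informatica*, *57*, 657–670.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, *3*, 103–128.
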